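# Weak Involutivity and the Convergence of Turbo Algorithms on Closed Families of (min,+) Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The turbo algorithm converges on finite constraint systems because they are involutive: composing a system with one of its own reductions does not change it. We ask whether systems with costs can owe their convergence to anything else. We consider $(\min,+)$ systems on a finite domain, with rational or infinite costs, and families of such systems closed under composition, reduction and the erasure of finite costs. Messages are normalized, and their entries may tend to $+\infty$.

When required of all systems built from a family, four guarantees are equivalent: convergence under every fair schedule, uniqueness of the accessible stationary point, independence from the communication graph, and preservation of the optimal states. They hold exactly when the family is *weakly involutive*, which means that composing a system with one of its reductions never changes the optimal states, in any context. Otherwise, one system with four components defeats all four guarantees. The condition is decidable for families generated by equality and finitely many cost functions, and we list its solutions for binary variables. We also settle a question of Fabre: the stationary points never depend on the communication graph, but the accessible ones can.

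**Key-words:** turbo algorithm, min-sum, convergence, involutivity, communication graph, valued constraint

## 1 Introduction

A turbo algorithm treats a graph with cycles as if it were a tree. Information sent by a component eventually comes back to it and is counted again. For hard constraints this repetition is harmless. Fabre [1] isolated the reason as an axiom, involutivity. From it he derived that, on finite systems, the algorithm converges, that its limit depends neither on the schedule nor on the communication graph, and that it never alters the global system. Idempotent semirings play a similar role for soft constraints [2]. Additive costs are not involutive, and [1] leaves open whether their accessible stationary points depend on the communication graph.

For systems with costs, convergence is known under various sufficient conditions. Graphs with one cycle are well understood, and oscillations already occur there [3, 4]. On general graphs there are results for matchings whose linear relaxation has a unique and integral optimum [5], for diagonally dominant convex costs [6], and for contracting updates [7]. The theory of valued constraints proceeds differently. It fixes the available components, allows all ways of assembling them, and determines exactly when a given method succeeds [8]. This has been done for linear programming [9]. To our knowledge, it has not been done for the convergence of the turbo algorithm.

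We therefore ask the converse of Fabre's results. If a family of cost systems enjoys one of the guarantees of constraint systems, how much involutivity must it have? For the closed families defined in section 2, the answer is that it must be involutive as far as optimal states are concerned. This weak property gives back all the other guarantees, including convergence of the costs themselves.

Section 3 shows that stationary points do not depend on the communication graph. This was known for constraint propagation [10], and comparable invariances for sum-product follow from free energies [11]. Our proof uses only the axioms of [1]. Sections 4 and 5 prove the two directions of the main theorem, together with a version for messages on few variables. Section 6 turns weak involutivity into a finite test. It also exhibits a convergent family that has no information order in the sense of [1].

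## 2 Cost systems and the convergence problem

**Notations.** There is an unlimited supply of variables, all with the same finite domain $\mathcal D$. A *state* $\mathbf v$ assigns a value to each variable. A *system* $\mathcal S$ gives each state a cost in $\mathbb Q\cup\{+\infty\}$, which depends on finitely many variables. It *operates on* $\mathcal V$ if the cost depends only on the variables of $\mathcal V$.

### 2.1 Definitions

#### 2.1.1 Families

The composition $\mathcal S\wedge\mathcal T$ adds costs, and we also write it $\mathcal S+\mathcal T$. The reduction $\Pi_{\mathcal V}(\mathcal S)$ minimizes over the variables outside $\mathcal V$. The unit $\mathbb I$ has cost zero. These operations satisfy

$$\Pi_{\mathcal V}\circ\Pi_{\mathcal W}=\Pi_{\mathcal V\cap\mathcal W},\qquad \Pi_{\mathcal V}(\mathcal S\wedge\mathcal T)=\Pi_{\mathcal V}(\mathcal S)\wedge\mathcal T\quad\text{if }\mathcal T\text{ operates on }\mathcal V. \tag{1}$$

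We write $L(\mathcal S)$ for the set of *legal* states, those of finite cost, and $\mathrm{Opt}(\mathcal S)$ for the legal states of least cost. A set of states is identified with the *constraint system* of cost $0$ inside the set and $+\infty$ outside. To *normalize* a system is to subtract its least cost, if that cost is finite.

**Definition 1** *A* family *is a set $\Gamma$ of systems that contains $\mathbb I$ and is closed under composition, reduction, addition of rational constants, and the map $\mathcal S\mapsto L(\mathcal S)$.*

#### 2.1.2 Weak involutivity

Involutivity is the identity $\mathcal S\wedge\Pi_{\mathcal V}(\mathcal S)=\mathcal S$. We only ask that the two sides lead to the same decisions. For $1\le k\le\infty$, call a system *$k$-local* if it is a composition of members of $\Gamma$ that each operate on at most $k$ variables.

**Definition 2** *$\Gamma$ is* weakly involutive *if, for all $\mathcal S,\mathcal T\in\Gamma$ and all finite $\mathcal V$,*

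$$\mathrm{Opt}\big(\mathcal S\wedge\Pi_{\mathcal V}(\mathcal S)\wedge\mathcal T\big)=\mathrm{Opt}(\mathcal S\wedge\mathcal T). \tag{w}$$

*It is weakly involutive* at width $k$ *if (w) holds whenever $|\mathcal V|\le k$ and $\mathcal T$ is $k$-local.*

Width $\infty$ is thus the unrestricted property.

**Lemma 1** *$\Gamma$ is weakly involutive at width $k$ iff $\Pi_{\mathcal V}(\mathcal S)$ is constant on $\mathrm{Opt}(\mathcal S\wedge\mathcal T)$ for all $\mathcal S\in\Gamma$, all $|\mathcal V|\le k$ and all $k$-local $\mathcal T$.*

*In that case, let $\mathcal T=\mathcal T_1\wedge\dots\wedge\mathcal T_n$, where each $\mathcal T_l\in\Gamma$ operates on at most $k$ variables. Then every optimal state of $\mathcal S\wedge\mathcal T$ minimizes, over $L(\mathcal S\wedge\mathcal T)$,*

1. *each reduction $\Pi_{\mathcal V}(\mathcal S)$ with $|\mathcal V|\le k$,*
2. *each of $\mathcal S,\mathcal T_1,\dots,\mathcal T_n$.*

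**Proof.** If (w) holds, both $\mathcal S+\mathcal T$ and $\mathcal S+\mathcal T+\Pi_{\mathcal V}(\mathcal S)$ are constant on $\mathrm{Opt}(\mathcal S\wedge\mathcal T)$, and so is their difference.

Conversely, assume the constancy property. Let $g,h\in\Gamma$, where $g$ operates on a set $\mathcal V$ of at most $k$ variables and $L(g+h)\neq\emptyset$. We establish two facts.

*(A) $g$ is constant on $\mathrm{Opt}(g+h)$.* Indeed these states are optimal for $g+\Pi_{\mathcal V}(h)$, and $\Pi_{\mathcal V}(h)$ is $k$-local.

*(B) $g$ and $h$ have a common minimizer on $L(g+h)$.* Consider the finitely many rational points $(g(\mathbf v),h(\mathbf v))$ given by legal states. If (B) fails, the lower boundary of their convex hull has an edge of negative slope. There are then positive integers $p,q$ such that $pg+qh$ is minimal at both ends of this edge. This contradicts (A) for $pg$ and $qh$.

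Now take $g=\Pi_{\mathcal V}(\mathcal S)$ and $h=\mathcal S+\mathcal T$, so that $L(g+h)=L(h)$. By assumption $g$ is constant on $\mathrm{Opt}(h)$, and by (B) this constant is its minimum on $L(h)$. This is point 1, and (w) follows from it.

The same reasoning applies to $g=\mathcal T_l$, which is constant on $\mathrm{Opt}(h)$ by (A). Apply this conclusion to $p\mathcal S+\mathcal T$ with $p$ large. Its optimal states minimize every $\mathcal T_l$, and they also minimize $\mathcal S$. So all the terms have a common minimizer, and every minimizer of their sum is one. □

### 2.2 Examples

**Constraint systems** are involutive, hence weakly involutive.

**Systems with a common ground state.** Suppose one state is optimal for all nonempty members of $\Gamma$. An optimal state of $\mathcal S\wedge\mathcal T$ is then optimal for $\mathcal S$, hence for $\Pi_{\mathcal V}(\mathcal S)$, and (w) holds. Attractive binary models whose fields all have the same sign are of this kind.

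**Counter-example.** Take binary variables. Let $\mathcal S$ impose $X\le Y$ and have cost $Y$, and let $\mathcal T$ impose $Y=1$. Both values of $X$ are optimal in $\mathcal S\wedge\mathcal T$, but $\Pi_X(\mathcal S)$ has cost $X$. So (w) can fail even when no two costs are in conflict. Here a cost that $X$ could avoid becomes unavoidable once $\mathcal T$ is known.

### 2.3 Graphs and the turbo algorithm

A *compound system over $\Gamma$* is a composition $\mathcal S=\mathcal S_1\wedge\dots\wedge\mathcal S_N$ of members of $\Gamma$. Each component $\mathcal S_i$ comes with a finite *scope* $\mathcal V_i$ on which it operates. The scope is part of the data and need not be the smallest possible.

The *separator* of two components is $\mathcal V_{i,j}=\mathcal V_i\cap\mathcal V_j$. The *connectivity graph* joins $i$ and $j$ when this set is nonempty. An edge $(i,j)$ is *redundant* if another path joins $i$ to $j$ through components whose scopes all contain $\mathcal V_{i,j}$. Deleting redundant edges one at a time, until none is left, yields a *communication graph*.

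The algorithm of [1] can be run on any subgraph of the connectivity graph. Let $\mathbf N(i)$ denote the neighbors of $i$.

**Algorithm $\mathbf A_1$**

1. Set $\mathcal M_{i,j}=\mathbb I$ on every oriented edge.
2. At each step, choose one or several oriented edges and apply
$$\mathcal M_{i,j}:=\Pi_{\mathcal V_{i,j}}\Big(\mathcal S_i\wedge\bigwedge_{l\in\mathbf N(i)\setminus j}\mathcal M_{l,i}\Big). \tag{2}$$
3. At any time, the *reduced components* are $\mathcal S'_i=\mathcal S_i\wedge\bigwedge_{l\in\mathbf N(i)}\mathcal M_{l,i}$.

Messages and reduced components are normalized unless we say otherwise. A run is *fair* if it updates every oriented edge infinitely often. It *converges* if each entry of each message has a limit in $[0,+\infty]$.

A *stationary point* is a collection of messages left unchanged by (2). It is *accessible* if it is the limit of a fair run. We compare stationary points through their reduced components.

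### 2.4 The convergence problem

We wish to know on which families $\mathbf A_1$ behaves as it does on constraint systems.

**Theorem 1** *For a family $\Gamma$, the following are equivalent.*

- *(a) $\Gamma$ is weakly involutive.*
- *(b) For every compound system over $\Gamma$ and every communication graph, all fair runs converge.*
- *(c) For every compound system over $\Gamma$ and every communication graph, at most one stationary point is accessible.*
- *(d) For every compound system over $\Gamma$, all communication graphs have the same accessible stationary points.*
- *(e) For every compound system $\mathcal S$ over $\Gamma$, at every step of every run, $\mathrm{Opt}(\mathcal S'_1\wedge\dots\wedge\mathcal S'_N)=\mathrm{Opt}(\mathcal S)$.*

Section 4 derives (b)–(e) from (a). Section 5 shows that they all fail without it.

## 3 Stationary points under graph change

The next result is not specific to costs. It uses only (1) and the fact that composition is commutative and associative. It therefore holds in every setting that satisfies the basic axioms (a1)–(a4) of [1].

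**Theorem 2** *The stationary points of $\mathbf A_1$ on any two communication graphs of a system are in a bijection that preserves the reduced components.*

**Proof.** Suppose a communication graph has edges $(i,j)$ and $(j,h)$ with $\mathcal V_{i,j}=\mathcal V_{i,h}\subseteq\mathcal V_{j,h}$. Replacing $(i,j)$ by $(i,h)$ is called a *slide*, after the analogous move for group actions on trees [12]. Any two communication graphs are linked by slides (lemma 5, in appendix), so it is enough to treat one slide.

Take a stationary point before the slide. Compose $\mathcal S_j$ with its incoming messages other than those from $i$ and $h$, and let $\mathcal A$ be the reduction of the result to $\mathcal V_{j,h}$. Define $\mathcal B$ in the same way from $\mathcal S_h$, omitting the message from $j$. By (1) and stationarity,

$$\mathcal M_{j,h}=\mathcal A\wedge\mathcal M_{i,j},\qquad \mathcal M_{h,j}=\mathcal B,\qquad \mathcal M_{j,i}=\Pi_{\mathcal V_{i,j}}(\mathcal A\wedge\mathcal B).$$

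On the new graph, keep the messages of all other edges and put

$$\mathcal M'_{i,h}=\mathcal M_{i,j},\qquad \mathcal M'_{h,i}=\mathcal M_{j,i},\qquad \mathcal M'_{j,h}=\mathcal A,\qquad \mathcal M'_{h,j}=\mathcal B\wedge\mathcal M_{i,j}.$$

These four messages satisfy (2), again by (1). On both graphs, the two edges concerned bring $\mathcal B\wedge\mathcal M_{i,j}$ to $j$, bring $\mathcal A\wedge\mathcal M_{i,j}$ to $h$, and bring $\mathcal M_{j,i}$ to $i$. So all other equations and all reduced components are unchanged. The reverse slide gives the inverse map. □

Call *information order* a partial order $\sqsubseteq$ on systems that has $\mathbb I$ as greatest element and is preserved by composition and reduction. These are axioms (a6)–(a8) of [1].

**Corollary 1** *In a setting with an information order, suppose $\mathbf A_1$ reaches a stationary point in finitely many steps on each of two communication graphs. Then the two results are the same.*

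**Proof.** By induction, the messages of a run stay above those of any stationary point. A stationary point that is reached therefore has the greatest reduced components among stationary points. By theorem 2, these do not depend on the graph. □

Without such an order, the bijection need not preserve accessibility. This answers the question raised in section 4.4.2 of [1].

**Counter-example.** Take binary variables and four components:

- $\mathcal S_1$ imposes $X=A$ and has cost $X$;
- $\mathcal S_2$ imposes $X=C$ and has cost $1-X$;
- $\mathcal S_3$ imposes $X=B$;
- $\mathcal S_4$ imposes $A=B$.

Represent a message by the cost of value $1$ minus the cost of value $0$. Component 1 adds $1$ to the sum of its inputs, component 2 subtracts $1$, and the others transmit this sum.

One communication graph is the cycle $1,2,3,4$. On it, $\mathcal M_{1,4}\in\{0,1\}$ and $\mathcal M_{3,4}\in\{0,-1\}$ at all times. So $\mathcal S'_4$ is represented by $-1$, $0$ or $1$.

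Another is the triangle $1,3,4$, with 2 attached to 1. Go $n$ times around $1\to4\to3\to1$, then update $(2,1)$ and $(1,2)$. The messages are now stationary, and $\mathcal S'_4$ is represented by $n$, which is arbitrary.

The same numbers describe the sum-product algorithm with weights $e^{-\text{cost}}$, so the dependence occurs there too.

## 4 Convergence in weakly involutive families

**Theorem 3** *Let $\Gamma$ be weakly involutive at width $k$. Run $\mathbf A_1$ for a compound system over $\Gamma$, on any graph whose separators have at most $k$ variables. Then all fair runs converge to the same stationary point, and their reduced components converge to those of this point.*

The difficulty is that normalization destroys the monotonicity of (2). We restore it by normalizing each message in several ways at once. We must then show that the costs accumulated at the beginning of the run leave no trace in the limit.

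### 4.1 Removing the normalization

The sets $L(\mathcal M_{i,j})$ follow $\mathbf A_1$ for the constraint systems $L(\mathcal S_i)$. This rule is monotone on a finite set. So these sets decrease, and in a fair run they reach the greatest stationary sets $L_{i,j}$ at some time $t_0$ (see lemma 7 and theorem 3 of [1]). Each $L_{i,j}$ belongs to $\Gamma$. Put

$$P_{i,j}=L(\mathcal S_i)\wedge\bigwedge_{l\in\mathbf N(i)\setminus j}L_{l,i},\qquad\text{so that}\quad L_{i,j}=\Pi_{\mathcal V_{i,j}}(P_{i,j}).$$

A *window* of $(i,j)$ is a constraint system $Q\in\Gamma$ that operates on $\mathcal V_{i,j}$, contains $L_{j,i}$, and meets $L_{i,j}$. There are finitely many windows, and $\mathbb I$ is one of them unless $L_{i,j}$ is empty. For $l\in\mathbf N(i)\setminus j$, define

$$Q_l=\Pi_{\mathcal V_{i,l}}\Big(L(\mathcal S_i)\wedge Q\wedge\bigwedge_{h\in\mathbf N(i)\setminus\{j,l\}}L_{h,i}\Big). \tag{3}$$

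Then $Q_l$ contains $L_{i,l}$, and $Q_l\wedge L_{l,i}=\Pi_{\mathcal V_{i,l}}(P_{i,j}\wedge Q)$ is nonempty. So $Q_l$ is a window of $(l,i)$.

After $t_0$, let $\mathcal M^Q_{i,j}$ be the restriction of $\mathcal M_{i,j}-\min_Q\mathcal M_{i,j}$ to $Q\wedge L_{i,j}$. It is finite and nonnegative. Put $c^Q_{i,j}=\min_{P_{i,j}\wedge Q}\mathcal S_i$.

**Lemma 2** *After $t_0$, the update of $(i,j)$ acts by*

$$\mathcal M^Q_{i,j}(\mathbf x):=\min_{\mathbf v}\Big[\mathcal S_i(\mathbf v)-c^Q_{i,j}+\sum_{l\in\mathbf N(i)\setminus j}\mathcal M^{Q_l}_{l,i}(\mathbf v)\Big], \tag{4}$$

*where $\mathbf v$ ranges over the states of $P_{i,j}\wedge Q$ that agree with $\mathbf x$ on $\mathcal V_{i,j}$.*

**Proof.** Let $\widetilde{\mathcal M}_{i,j}$ be the new message before normalization. By point 2 of lemma 1, $\mathcal S_i$ and the messages $\mathcal M_{l,i}$ have a common minimizer on $P_{i,j}\wedge Q$. Hence

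$$\min_Q\widetilde{\mathcal M}_{i,j}=c^Q_{i,j}+\sum_{l\in\mathbf N(i)\setminus j}\min_{Q_l}\mathcal M_{l,i}. \tag{5}$$

Subtracting (5) from (2) gives (4). □

### 4.2 Convergence of costs

Gather the values of all the $\mathcal M^Q_{i,j}$ in a finite vector $\mu(t)$. The right side of (4) is a minimum of affine functions with nonnegative coefficients and constants. Every update is therefore monotone and concave.

Let $\nu(t)$ undergo the same updates as $\mu(t)$, starting from $\nu(t_0)=0$. By monotonicity and fairness, it increases to the least fixed point $\ell$ of (4) with entries in $[0,+\infty]$. This point does not depend on the run.

**Lemma 3** *If $\ell^Q_{i,j}(\mathbf x)=0$, then $\mathbf x$ minimizes $\mathcal M_{i,j}$ on $Q\wedge L_{i,j}$ at every time, including before $t_0$.*

**Proof.** We use induction on time, for all edges, windows and states together. The claim holds for the initial messages, which are constant.

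Suppose $(i,j)$ is updated. Since $\ell$ satisfies (4), some $\mathbf v\in P_{i,j}\wedge Q$ agrees with $\mathbf x$, has $\mathcal S_i(\mathbf v)=c^Q_{i,j}$, and has $\ell^{Q_l}_{l,i}(\mathbf v)=0$ for all $l\in\mathbf N(i)\setminus j$. By induction, $\mathbf v$ minimizes each current $\mathcal M_{l,i}$ on $P_{i,j}\wedge Q$. Put

$$\mathcal U=\mathcal S_i\wedge\bigwedge_{l\in\mathbf N(i)\setminus j}\mathcal M_{l,i},\qquad \mathcal T=Q\wedge\bigwedge_{l\in\mathbf N(i)\setminus j}L_{l,i}.$$

The system $\mathcal T$ is $k$-local. Since $L(\mathcal M_{l,i})\supseteq L_{l,i}$ at all times, the legal states of $\mathcal U\wedge\mathcal T$ are those of $P_{i,j}\wedge Q$. So $\mathbf v$ is optimal for $\mathcal U\wedge\mathcal T$.

By point 1 of lemma 1, $\mathbf v$ minimizes the new message $\Pi_{\mathcal V_{i,j}}(\mathcal U)$ on $P_{i,j}\wedge Q$. The reduction of this set to $\mathcal V_{i,j}$ is $Q\wedge L_{i,j}$. □

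**Lemma 4** *For each window $Q$ of $(i,j)$, the number $\min_Q\mathcal M_{i,j}$ stays bounded along a fair run.*

**Proof.** For two windows of the same edge, put $\Delta_{i,j}(Q,Q')=\min_Q\mathcal M_{i,j}-\min_{Q'}\mathcal M_{i,j}$. By (5), an update after $t_0$ gives

$$\Delta_{i,j}(Q,Q'):=c^Q_{i,j}-c^{Q'}_{i,j}+\sum_{l\in\mathbf N(i)\setminus j}\Delta_{l,i}(Q_l,Q'_l). \tag{6}$$

Let $L^n_{i,j}$ be the legal sets obtained after $n$ rounds in which all edges are updated together. They equal $L_{i,j}$ for some $n=n_0$. By (3), $Q\subseteq L^n_{j,i}$ implies $Q_l\subseteq L^{n+1}_{i,l}$. Every window is contained in $L^0_{j,i}=\mathbb I$. So $n_0$ applications of (3) turn any window into the stationary legal set of the reverse edge.

At large times, fairness lets us unfold (6) to depth $n_0$. The two windows in each remaining term then coincide, and the term vanishes. So $\Delta_{i,j}(Q,Q')$ is bounded. Take $Q'=\mathbb I$. □

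**Proof of theorem 3.** By lemma 3, $\mu(t_0)$ vanishes wherever $\ell$ does. So $\lambda\mu(t_0)\le\ell$ for some $0<\lambda<1$. Let $\Phi_t$ be the composition of the updates between $t_0$ and $t$. It is monotone and concave, and it fixes $\ell$. Therefore

$$\nu(t)\le\mu(t),\qquad \lambda\mu(t)+(1-\lambda)\nu(t)\le\Phi_t\big(\lambda\mu(t_0)\big)\le\ell. \tag{7}$$

As $\nu(t)\to\ell$, we get $\mu(t)\to\ell$. The window $\mathbb I$ gives the convergence of $\mathcal M_{i,j}$ to a limit that does not depend on the run. If $L_{i,j}$ is empty, the message is empty from $t_0$ on, and its equation holds in the limit.

By (5) and lemma 4, the constants subtracted in the other normalizations stay bounded. We can therefore pass to the limit in (2), and the limit is stationary.

Finally, let $R_i=L(\mathcal S_i)\wedge\bigwedge_{l\in\mathbf N(i)}L_{l,i}$, and let $\mathcal S^\circ_i$ be the normalization of $\mathcal S_i\wedge R_i$. If $R_i$ is empty, so is $\mathcal S'_i$, both after $t_0$ and at the limit point. Otherwise $L_{i,l}$ is a window of $(l,i)$, and point 2 of lemma 1 gives, on $R_i$,

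$$\mathcal S'_i=\mathcal S^\circ_i+\sum_{l\in\mathbf N(i)}\mathcal M^{L_{i,l}}_{l,i}. \tag{8}$$

The constant subtracted here is bounded by lemma 4. So $\mathcal S'_i$ tends to the reduced component of the limit point. □

### 4.3 Properties of the limit

**Corollary 2** *Under the conditions of theorem 3, the limit components are those of the least nonnegative stationary point of $\mathbf A_1$, run without normalization on $\mathcal S^\circ_1\wedge\dots\wedge\mathcal S^\circ_N$. Their optimal states are the result of $\mathbf A_1$ on the constraint systems $\mathrm{Opt}(\mathcal S^\circ_i)$.*

**Proof.** Neighboring sets $R_i,R_j$ have the same reduction $L_{i,j}\wedge L_{j,i}$. So on a connected part of the graph they are all empty, and the claim is clear, or none is.

In the second case, take $Q=L_{j,i}$. Then $Q_l=L_{i,l}$ and $P_{i,j}\wedge Q=R_i$. On these windows, (4) is exactly the unnormalized update for the components $\mathcal S^\circ_i$, and (8) gives the first claim.

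A sum of nonnegative terms vanishes iff all terms do, and a minimum vanishes iff one term does. So the zero sets of $\nu(t)$ follow $\mathbf A_1$ for the constraint systems $\mathrm{Opt}(\mathcal S^\circ_i)$. The limit components have least cost $0$, which gives the second claim. □

The final decisions thus come from two constraint propagations. The first acts on the legal states, and the second on the best states that survive the first.

**Proof that (a) implies (b)–(e).** Theorem 3 with $k=\infty$ gives (b) and (c).

For (d), the $R_i$ are the greatest reduced components among stationary points for the systems $L(\mathcal S_i)$. By theorem 2 they do not depend on the communication graph, and neither do the $\mathcal S^\circ_i$. Now apply theorem 2 to unnormalized nonnegative costs. The least stationary components of corollary 2 are also independent of the graph.

For (e), all messages are finite on $L(\mathcal S)$, so the two systems have the same legal states. Let $\mathbf v\in\mathrm{Opt}(\mathcal S)$. By point 2 of lemma 1, it minimizes each $\mathcal S_i$ on $L(\mathcal S)$. If it also minimizes all current messages there, point 1 with $\mathcal T=L(\mathcal S)$ shows that it minimizes the updated ones. So adding all the messages to $\mathcal S$ does not change its optimal states. □

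## 5 Necessity of weak involutivity

If (w) fails, lemma 1 provides $\mathcal S,\mathcal T\in\Gamma$ and a set $\mathcal V$ with the following property. Writing

$$F=\Pi_{\mathcal V}(\mathcal S),\qquad E=\Pi_{\mathcal V}(\mathcal S\wedge\mathcal T),\qquad O=\mathrm{Opt}(E),$$

the cost $F$ is finite but not constant on $O$. We work up to additive constants and take $E$ normalized, so that $nE$ increases to the constraint system $O$.

The idea is to let a cycle add $E$ at every turn. This eliminates the states outside $O$, but it never erases a copy of $F$ that entered the cycle at the start. All schedules constructed below update one edge at a time.

### 5.1 A system with four components

Choose a finite set $\mathcal W\supsetneq\mathcal V$ on which $\mathcal S$ and $\mathcal T$ operate, and three new variables $A,B,C$. Consider the following components.

| Component | System | Scope |
|---|---|---|
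| 1 | $\mathcal S$ | $\mathcal W\cup\{A\}$ |
| 2 | $\mathcal T$ | $\mathcal W\cup\{C\}$ |
| 3 | $\mathbb I$ | $\mathcal W\cup\{B\}$ |
| 4 | $\mathbb I$ | $\mathcal V\cup\{A,B\}$ |

The edge $(2,4)$ is redundant, and so is any one edge of the triangle $1,2,3$. No other edge can then be removed, since $\mathcal W\not\subseteq\mathcal V_4$ and each of $A,B$ lies in only two scopes. So the cycle $\mathcal G$ through $1,2,3,4$ is a communication graph. So is the graph $\mathcal G'$ made of the triangle $1,3,4$ and the edge $(1,2)$.

**Proof that each of (b)–(e) implies (a).** We show that this system violates all four statements. On $\mathcal G$, the two directions of the cycle do not interact, and a full turn adds $E$. With $H=\Pi_{\mathcal V}(\mathcal T)$, induction gives, for any schedule,

$$\mathcal M_{1,4}\in\{nE,\ F+nE:\ n\ge0\},\qquad \mathcal M_{3,4}\in\{nE,\ H+nE:\ n\ge0\}. \tag{9}$$

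In a fair run, $n\to\infty$. In the runs that we construct on $\mathcal G$, the edges $(1,2),(2,3),(3,4),(4,1)$ are repeated in this order, so that $\mathcal M_{3,4}\to O$. They are interleaved with the updates described next.

*Failure of (b).* Repeat the edges $(1,4),(2,1),(3,2),(4,3)$. The successive values of $\mathcal M_{1,4}$ are

$$F,\ E,\ E,\ F+E,\ 2E,\ 2E,\ F+2E,\ \dots$$

This sequence has the two distinct limit points $O$ and $F+O$. Even the optimal states of $\mathcal S'_4$ oscillate forever.

*Failure of (c).* Repeating $(2,1),(1,4),(4,3),(3,2)$ gives $\mathcal M_{1,4}=nE$. Repeating $(1,4),(4,3),(3,2),(2,1)$ gives $\mathcal M_{1,4}=F+nE$.

In both runs, each message eventually has the form $\Pi(g+nE)$, with $g$ fixed and $n\to\infty$. Any optimal state of $\mathcal S\wedge\mathcal T$ keeps a bounded cost in all components and messages. So the messages converge, the normalizing constants are bounded, and the limit is stationary. The two limits have $\mathcal S'_4=O$ and $\mathcal S'_4=F+O$.

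*Failure of (d).* By (9), $\mathcal S'_4$ takes at most four values at the accessible points of $\mathcal G$.

On $\mathcal G'$, go $p$ times around $1\to4\to3\to1$, which gives $\mathcal M_{1,4}=pF$. Only then update $(2,1)$. Continue with full turns in both directions, starting from 1, and with updates of $(1,2)$ and $(2,1)$. Each further turn adds $E$. As above, the run converges to a stationary point, where $\mathcal S'_4=pF+O$. These points are distinct for $p=0,1,2,\dots$, so infinitely many are accessible on $\mathcal G'$.

*Failure of (e).* After the single update of $(1,4)$, the reduced components compose to $\mathcal S\wedge\mathcal T\wedge F$. This system is not constant on $\mathrm{Opt}(\mathcal S\wedge\mathcal T)$. □

This completes the proof of theorem 1.

### 5.2 Small separators

The system above may have large separators. When messages are restricted to few variables, more families converge, and the same method identifies them.

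**Theorem 4** *Let $\Gamma$ contain the equality constraints, and let $k\ge1$. Consider all compound systems over $\Gamma$, with all communication graphs whose separators have at most $k$ variables. The following are equivalent:*

1. *$\Gamma$ is weakly involutive at width $k$;*
2. *on all these graphs, every fair run converges;*
3. *on all these graphs, at most one stationary point is accessible.*

**Proof.** Theorem 3 shows that point 1 implies the others. If point 1 fails, we may take $|\mathcal V|\le k$ and $\mathcal T=\mathcal T_1\wedge\dots\wedge\mathcal T_r$, where each $\mathcal T_l$ has a nonempty scope of at most $k$ variables, contained in $\mathcal W$.

Take three new copies $\mathcal V',\mathcal V'',\mathcal V'''$ of $\mathcal V$. Component 1 is $\mathcal S$ together with the constraints $\mathcal V=\mathcal V'=\mathcal V'''$, on the scope $\mathcal W\cup\mathcal V'\cup\mathcal V'''$. Component 2 imposes $\mathcal V'=\mathcal V''$, and component 3 imposes $\mathcal V''=\mathcal V'''$. The triangle $1,2,3$, with each $\mathcal T_l$ attached to 1, is a communication graph with separators of size at most $k$.

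A message crossing component 1 gains $F$ before any $\mathcal T_l$ has sent its message, and gains $E$ after they all have. Consider three ways to proceed.

- Send the $\mathcal T_l$, then repeat $(1,2),(2,3),(3,1)$. Then $\mathcal M_{1,2}\to O$.
- Update $(1,2)$, send the $\mathcal T_l$, then repeat $(2,3),(3,1),(1,2)$. Then $\mathcal M_{1,2}\to F+O$.
- Start in the same way, but repeat $(3,1),(2,3),(1,2)$. Then $\mathcal M_{1,2}$ runs through $F,\ E,\ F+E,\ 2E,\ \dots$

Once the $\mathcal T_l$ are sent, interleave full turns in the opposite direction and updates of the attached edges. As in section 5.1, the first two runs converge to different stationary points, and the third does not converge. □

For $k=1$, theorem 3 covers min-sum on ordinary factor graphs, a variable node being a component $\mathbb I$ with a one-variable scope.

The width does matter. Binary costs that are invariant under flipping all variables are weakly involutive at width 1, since their one-variable reductions are constant. They are not at width 2: take $\mathcal S=|X-Y|$ and $\mathcal T=1-|X-Y|$.

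## 6 Recognizing weakly involutive families

### 6.1 A test on generators

Let $\mathcal L$ be a set of cost functions $f:\mathcal D^r\to\mathbb Q\cup\{+\infty\}$, of arbitrary arities. The family *generated* by $\mathcal L$ is the smallest one that contains the equality constraints and all applications of these functions to tuples of variables, repetitions being allowed.

Operations on $\mathcal D$ act on tuples coordinatewise. An operation is *admissible* if it maps legal tuples of each $f\in\mathcal L$ to a legal tuple of $f$. The necessity proof below takes the entries of an operation table as variables and then uses duality, a standard device for valued constraints [8].

**Theorem 5** *The family generated by $\mathcal L$ is weakly involutive iff there exist*

- *an admissible binary operation $\phi$,*
- *a random admissible ternary operation $\psi$ that always satisfies $\psi(x,y,y)=x$,*

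*such that, for all $f\in\mathcal L$ and all legal tuples $\mathbf u,\mathbf v,\mathbf w$ of $f$,*

$$f(\phi(\mathbf u,\mathbf v))\le\min\big(f(\mathbf u),f(\mathbf v)\big), \tag{10}$$

$$f(\phi(\mathbf u,\mathbf v))=f(\mathbf u)\quad\Rightarrow\quad \mathbb E\,f(\psi(\mathbf u,\mathbf v,\mathbf w))\le f(\mathbf w). \tag{11}$$

*In particular, the property is decidable when $\mathcal L$ is finite.*

**Proof.** *Sufficiency.* We first check that the conditions extend to the whole family. Admissibility is preserved by all the constructions, and it implies (10) and (11) for constraint systems.

Condition (10) passes to sums. By (10), the premise of (11) for a sum implies this premise for each term, so (11) also passes to sums.

For a reduction $g=\Pi_{\mathcal V}(f)$, choose the values of $\mathbf u,\mathbf v,\mathbf w$ outside $\mathcal V$ so that $f=g$ at these three states. Then

$$g(\phi(\mathbf u,\mathbf v))\le f(\phi(\mathbf u,\mathbf v))\le\min\big(g(\mathbf u),g(\mathbf v)\big).$$

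This is (10) for $g$. It also shows that the premise of (11) for $g$ implies that for $f$, and the conclusion follows from $g\le f$.

Now let $\mathbf u,\mathbf v\in\mathrm{Opt}(\mathcal S\wedge\mathcal T)$. By (10) and optimality, $\mathcal S(\phi(\mathbf u,\mathbf v))=\mathcal S(\mathbf u)$. Choose $\mathbf w$ equal to $\mathbf v$ on $\mathcal V$, with $\mathcal S(\mathbf w)=\Pi_{\mathcal V}(\mathcal S)(\mathbf v)$. The state $\psi(\mathbf u,\mathbf v,\mathbf w)$ agrees with $\mathbf u$ on $\mathcal V$. So (11) gives

$$\Pi_{\mathcal V}(\mathcal S)(\mathbf u)\le\mathbb E\,\mathcal S(\psi(\mathbf u,\mathbf v,\mathbf w))\le\Pi_{\mathcal V}(\mathcal S)(\mathbf v).$$

By symmetry there is equality, and lemma 1 applies.

*Necessity.* Take one variable for each pair of $\mathcal D^2$, so that states are binary operations. Each map $\phi\mapsto f(\phi(\mathbf u,\mathbf v))$ is a member of the family. So is the set of admissible operations, which is the intersection of their legal sets.

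By point 2 of lemma 1, any finitely many of these maps have a common admissible minimizer. There are finitely many operations, so one admissible $\phi$ minimizes them all. Comparing it with the two projections gives (10).

Next take variables $X_{xyz}$ indexed by $\mathcal D^3$, so that states are ternary operations. Let $\pi_1,\pi_2,\pi_3$ be the projections. Choose finitely many quadruples $(f_s,\mathbf u_s,\mathbf v_s,\mathbf w_s)$ that satisfy the premise of (11), and integers $p_s\ge0$. Let $\mathcal S$ allow the admissible operations, with cost

$$\mathcal S(\psi)=\sum_s p_s\,f_s(\psi(\mathbf u_s,\mathbf v_s,\mathbf w_s)).$$

Let $\mathcal T$ impose $X_{xyz}=X_{xyy}$ for all $x,y,z$, and let $\mathcal V$ consist of the variables $X_{xyy}$.

The legal states of $\mathcal S\wedge\mathcal T$ are the admissible operations that ignore their third argument. By the choice of $\phi$ and of the quadruples, $\pi_1$ minimizes each term among them, so it is optimal. The state $\pi_2$ is legal and agrees with $\pi_3$ on $\mathcal V$. Point 1 of lemma 1 yields

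$$\Pi_{\mathcal V}(\mathcal S)(\pi_1)\le\Pi_{\mathcal V}(\mathcal S)(\pi_2)\le\mathcal S(\pi_3)=\sum_s p_sf_s(\mathbf w_s).$$

So for all weights $p_s$, some admissible $\psi$ with $\psi(x,y,y)=x$ satisfies the weighted sum of the inequalities in (11). By the minimax theorem, some distribution on these operations satisfies each of them. These distributions form a compact set, so one works for all quadruples.

For finite $\mathcal L$, it remains to try each $\phi$ and solve a linear program for the law of $\psi$. □

### 6.2 Finite costs

Without hard constraints, only the second example of section 2.2 survives. This case corresponds to max-product with positive weights.

**Corollary 3** *A family whose costs are all finite, and which is closed under renaming variables, is weakly involutive iff some constant state $(x,x,\dots)$ is optimal for all its members.*

**Proof.** Sufficiency was seen in section 2.2. Conversely, take finitely many members, each operating on at most $r$ variables. Apply them to all tuples of distinct variables chosen among $r|\mathcal D|$ variables. By lemma 1, these copies have a common minimizer. It uses some value $x$ at least $r$ times, so the constant state $x$ is optimal for the chosen members. As $\mathcal D$ is finite, one value works for the whole family. □

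### 6.3 Binary variables

For $\mathcal D=\{0,1\}$, put $\sigma(x,y,z)=x\cdot\max(1-y,z)$.

**Corollary 4** *On binary variables, the family generated by $\mathcal L$ is weakly involutive iff one of the following holds, possibly after exchanging $0$ and $1$:*

1. *every $f\in\mathcal L$ is constant on its legal tuples;*
2. *the zero tuple is optimal for every nonempty $f\in\mathcal L$;*
3. *the operations $\phi(x,y)=xy$ and $\psi=\sigma$ are admissible and satisfy (10) and (11).*

**Proof.** Each case satisfies theorem 5. In the first two, take $\psi=\pi_1$, and take for $\phi$ a projection or the constant $0$.

Conversely, let $\phi,\psi$ be given by the theorem. If $\phi(x,x)$ is constant, (10) gives case 2. If $\phi(x,x)=1-x$, (10) shows that flipping all values preserves costs, and we replace $\phi$ by $1-\phi$. So we may assume $\phi(x,x)=x$. If $\phi$ is a projection, (10) gives case 1. Up to symmetry, only $\phi(x,y)=xy$ remains, and then every $f$ is nondecreasing on its legal tuples.

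Consider the admissible operation $\psi'(x,y,z)=x\,\psi(x,xy,xyz)$. It equals $\sigma$ if $\psi(1,1,0)=0$, and $\pi_1$ otherwise. Suppose $f(\mathbf{uv})=f(\mathbf u)$, products being coordinatewise. Monotonicity gives

$$f(\mathbf{uvw})\le f(\psi'(\mathbf u,\mathbf v,\mathbf w))\le f(\psi(\mathbf u,\mathbf{uv},\mathbf{uvw})).$$

By (11), the last term has expectation at most $f(\mathbf{uvw})$. So every $\psi'$ of positive probability satisfies $f(\psi'(\mathbf u,\mathbf v,\mathbf w))=f(\mathbf{uvw})\le f(\mathbf w)$. If $\psi'=\sigma$, this is case 3. If $\psi'=\pi_1$, taking $\mathbf v=\mathbf u$ gives case 1. □

**Remark.** Case 3 contains convergent families with no information order. Let $\mathcal L$ consist of $f(X,Y)=2X+2Y-XY$ and the constraint $\mathcal T$ that imposes $Y=1$. Since $f$ is strictly increasing, the premise of (11) means $\mathbf u\le\mathbf v$, and then $\sigma(\mathbf u,\mathbf v,\mathbf w)\le\mathbf w$. So all fair runs converge.

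Suppose the normalized members had an information order. From $f\wedge\mathcal T\sqsubseteq f$, reduction to $X$ would give $X\sqsubseteq2X$. But $2X=X\wedge X\sqsubseteq X$, which contradicts antisymmetry.

## 7 Conclusion

In a closed family of $(\min,+)$ systems, the guarantees known for constraint systems hold together or fail together. They hold when double counting cannot change a decision. The algorithm then makes its decisions by two constraint propagations, and concavity makes its costs converge, even where no information order exists. Stationary points are independent of the communication graph for purely algebraic reasons. For accessible points, this independence is as strong a requirement as convergence.

The classification concerns the worst system that a family can build. Our counter-examples have several optimal states, so it does not describe what happens under a promise of a unique optimum, or on restricted graphs. Nor does it cover sum-product, for which only section 3 applies. There, contraction is another source of convergence, and a characterization remains to be found.

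## A Property of communication graphs

The description by trees used below is essentially that of [10]. We prove it for completeness.

**Lemma 5** *Any two communication graphs of a system are linked by a sequence of slides in which every graph is a communication graph.*

**Proof.** For a nonempty set $\mathcal W$ of variables, let $I_{\mathcal W}$ be the set of components whose scope contains $\mathcal W$. Call a subgraph of the connectivity graph *sufficient* if every nonempty $I_{\mathcal W}$ induces a connected graph in it. The connectivity graph is sufficient. Deleting an edge from a sufficient graph keeps it sufficient exactly when the edge is redundant. So the communication graphs are the minimal sufficient graphs.

Divide $I_{\mathcal W}$ into *blocks*, the classes generated by the relation $\mathcal V_{i,j}\supsetneq\mathcal W$. Blocks do not depend on any graph. Two components in different blocks have separator exactly $\mathcal W$.

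If $I_{\mathcal W'}$ is connected for all $\mathcal W'\supsetneq\mathcal W$, each block is connected by edges whose separators strictly contain $\mathcal W$. By downward induction on $\mathcal W$, a graph is therefore sufficient iff, for every $\mathcal W$, its edges of separator $\mathcal W$ connect the blocks of $I_{\mathcal W}$. It is minimal iff these edges form a tree on the blocks. The trees for different sets $\mathcal W$ can be chosen independently.

Fix $\mathcal W$, choose a representative in each block, and choose a root among the representatives. Slide each end of each edge of separator $\mathcal W$ within its block, until it reaches the representative. We obtain a tree on the representatives. Whenever a vertex has a grandparent, slide the edge to its parent over to the grandparent. This ends with a star centered at the root.

Every step preserves the tree property and leaves edges of other separators in place. Treating each $\mathcal W$ in turn brings any communication graph to the same graph, and slides are reversible. □
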